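\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\zo}{{\rm zo}}
\newcommand{\ab}{{\rm ab}}
\newcommand{\sq}{{\rm sq}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bt}{{\bm t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\title{Limits of Convex Loss Functions for Threshold Methods:\\
Tight Approximation Ratios and Reversal of the Label Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A threshold method for $K$-class ordinal regression fits a real-valued score together with bias parameters, usually by an all-threshold (AT) or immediate-threshold (IT) loss. Yamasaki and Tanaka identified models under which such methods are Bayes optimal, and conjectured that they also work well on homoscedastic unimodal data. We determine, up to constant factors, the best worst-case ratio to the Bayes error that a calibrated convex loss can achieve on unimodal data. For the zero-one, absolute, and squared errors, it is $K/2+O(1)$, $\Theta(K)$, and $\Theta(K^2)$ for IT losses with ordered biases, against $K/2+O(1)$, $2-O(1/K)$, and $1$ for AT losses. For IT losses with non-ordered biases it is infinite. Homoscedasticity does not rescue IT losses. Under uniform label noise and a smooth symmetric class prior, we prove that the rescaled score of a smooth non-ordered IT method converges, as $K\to\infty$, to a negative multiple of a logarithmic derivative determined by the prior. The score thus records how fast the class frequencies change near the label, and can reverse the order of the labels. With or without ordered biases, arbitrarily weak noise and arbitrarily mild class imbalance can drive the accuracy to zero, on data for which the Logistic- and Squared-AT methods are Bayes optimal.
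\end{abstract}

\section{Introduction}
\emph{Ordinal regression} (\emph{OR}) asks for the prediction of a label on an ordered scale, such as an age or a rating. A \emph{threshold method} maps each input to a real number by a \emph{one-dimensional transformation} (\emph{1DT}) and cuts the real line into one interval per label. The 1DT is commonly fitted, jointly with \emph{bias parameters}, by an \emph{all-threshold} (\emph{AT}) or \emph{immediate-threshold} (\emph{IT}) loss built from a convex binary loss $\varphi$ \citep{shashua2003,chu2005,rennie2005,lin2006,cao2020}.

\citet{yt2024} studied the approximation error of these methods. They proved Bayes optimality in several special cases, exhibited troubles caused by piecewise-linear losses and by overlapping bias parameters, and conjectured good performance of the other losses on homoscedastic or small-scale unimodal data. This leaves open how much a better choice of $\varphi$ could achieve, and whether the conjectures can be turned into guarantees.

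Section~\ref{sec:worst} answers the first question with lower bounds for all calibrated convex losses, and upper bounds of the same order for familiar ones (Table~\ref{tab:main}). Section~\ref{sec:homo} answers the second negatively for IT losses, by computing what they learn under uniform label noise. Section~\ref{sec:prep} fixes the setting, Section~\ref{sec:conc} lists what remains open, and Appendix~\ref{sec:proof} contains all proofs.

\begin{table}[ht]
\centering
\caption{Best worst-case ratio of approximation error to Bayes error on unimodal data, over all calibrated convex losses $\varphi$. A pair of brackets gives lower and upper bounds.}
\label{tab:main}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Setting & Zero-one & Absolute & Squared\\
\midrule
AT ($K\ge4$) & $\bigl[\frac K2-\frac1{K-1},\,\frac K2+1\bigr]$ & $\bigl[2-\frac4K,\,2\bigr]$ & $1$\\
IT, ordered ($K\ge4$) & $\bigl[\frac{K-1}2,\,\frac K2\bigr]$ & $\bigl[\frac{K+3}6,\,K-1\bigr]$ & $\bigl[1+\frac{(K-3)^2}{20},\,(K-1)^2\bigr]$\\
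IT, non-ordered ($K\ge7$) & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preparation}
\label{sec:prep}
\subsection{Formulation of Tasks and Data}
Let $(X,Y)$ take values in $\R^d\times[K]$, where $[K]:=\{1,\ldots,K\}$ and $K\ge4$. Write $p_y(x):=\Pr(Y=y\mid X=x)$ for the \emph{conditional probability distribution} (\emph{CPD}), and $F_k(x):=\sum_{y\le k}p_y(x)$. The data are \emph{unimodal} if each CPD is non-decreasing up to some label and non-increasing from that label on. We use the task losses
\[
\ell_\zo(k,y):=\I(k\ne y),\qquad \ell_\ab(k,y):=|k-y|,\qquad \ell_\sq(k,y):=(k-y)^2,
\]
and denote the \emph{Bayes error} by $\Err^*_\ell:=\min_{f:\R^d\to[K]}\E[\ell(f(X),Y)]$.

\begin{definition}
For a \emph{class prior} $w=(w_j)_{j\in[K]}$ and $\eps\in(0,1)$, the \emph{uniform-noise data} $U(w,\eps)$ are given, with distinct points $x_1,\ldots,x_K$, by
\[
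\Pr(X=x_j)=w_j,\qquad p_y(x_j)=(1-\eps)\I(y=j)+\eps/K .
\]
The prior is \emph{symmetric} if $w_j=w_{K+1-j}$ for all $j$.
\end{definition}
These data are unimodal. They are homoscedastic in the sense that all CPDs are rearrangements of one another. Each CPD has mass $\Err^*_\zo=\eps(1-1/K)$ away from its mode.

\subsection{Formulation of Threshold Methods}
Let $\Phi$ be the set of convex functions $\varphi:\R\to[0,\infty)$ that are differentiable at $0$ with $\varphi'(0)<0$. These are the convex losses that are calibrated for binary classification \citep{bartlett2006}. The set contains the logistic loss $\log(1+e^{-u})$, the exponential loss $e^{-u}$, the squared loss $(1-u)^2$, the hinge loss $(1-u)_+$, and the other convex losses in \citet[Table 1]{yt2024}. For a 1DT $a$ and $\bb\in\R^{K-1}$, the AT and IT surrogate risks are, respectively,
\begin{align}
R(a,\bb)&=\E\sum_{k=1}^{K-1}\bigl\{F_k(X)\varphi(b_k-a(X))+(1-F_k(X))\varphi(a(X)-b_k)\bigr\},\label{eq:AT}\\
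R(a,\bb)&=\E\sum_{k=1}^{K-1}\bigl\{p_k(X)\varphi(b_k-a(X))+p_{k+1}(X)\varphi(a(X)-b_k)\bigr\}.\label{eq:IT}
\end{align}
We minimize over all measurable $a$ and over $\bb$. The setting \emph{IT-O} uses \eqref{eq:IT} under the constraint $b_1\le\cdots\le b_{K-1}$, and \emph{IT-N} uses it without the constraint. Our statements for the setting \emph{AT} hold both with and without the constraint. Adding one constant to $a$ and to every $b_k$ changes nothing, so we do not fix $b_1$.

Labels are assigned with the best thresholds for the task, as proposed by \citet{yamasaki2023}. The \emph{approximation error} of a minimizer $(\bar a,\bar\bb)$ is therefore
\[
\Err_\ell(\bar a):=\inf_{\bt\in\R^{K-1}}\E[\ell(f_\bt(X),Y)],\qquad f_\bt(x):=1+\sum_{k=1}^{K-1}\I(\bar a(x)\ge t_k).
\]
A lower bound on this quantity applies also to the common choice $\bt=\bar\bb$.

\subsection{Research Objectives and Related Works}
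\begin{definition}
In a given setting, the \emph{approximation ratio} $\rho_\ell(\varphi)$ is the supremum of $\Err_\ell(\bar a)/\Err^*_\ell$ over all unimodal data with $\Err^*_\ell>0$ and all minimizers $(\bar a,\bar\bb)$ of the surrogate risk.
\end{definition}
Our first objective is to determine $\inf_{\varphi\in\Phi}\rho_\ell(\varphi)$. None of our lower bounds relies on an unfavorable choice of the minimizer: in each construction a minimizer exists, and the bound holds for every minimizer. Our second objective is to describe the minimizers for $U(w,\eps)$.

\citet{pedregosa2017} characterized Fisher consistency of AT and IT losses when the $K-1$ functions $b_k-a(\cdot)$ are replaced by arbitrary ordered functions. For a shared 1DT they gave sufficient conditions on the distribution. \citet{uematsu2013} related population minimizers of OR methods to optimal ranking functions. The closest work is \citet{yt2024}. Their Theorems 2 and 5 give Bayes optimality of the logistic and exponential losses under the cumulative logit model (AT) and the adjacent categories logit model (IT). Their Theorem 4 gives $\rho_\sq=1$ for the Squared-AT loss, which is, to our knowledge, the only previously published entry of Table~\ref{tab:main}. Later work on unimodality \citep{yamasaki2025,yamasaki2026} concerns likelihood models and regularizers with several outputs.

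Regarding label noise, \citet{long2010} showed that uniform noise defeats convex potential minimization over a linear class in binary classification. Here the class of the 1DT is unrestricted, and the failure comes from the shared bias parameters. \citet{garg2019} constructed noise-corrected AT losses for OR, and did not treat IT losses.

\section{Analyses for Unimodal Data}
\label{sec:worst}
\subsection{All-Threshold (AT) Loss}
We begin with AT losses, which serve as the baseline for IT losses.
\begin{theorem}
\label{thm:AT}
In the setting AT, it holds that
\begin{itemize}
\item[\rm(a1)] $\rho_\zo(\varphi)\ge\frac K2-\frac1{K-1}$ and $\rho_\ab(\varphi)\ge2-\frac4K$ for every $\varphi\in\Phi$;
\item[\rm(a2)] $\rho_\zo(\varphi)\le\frac K2+1$, $\rho_\ab(\varphi)\le2$, and $\rho_\sq(\varphi)=1$ for the squared and logistic losses.
\end{itemize}
\end{theorem}
\noindent
By (a1), the distribution-free guarantee of \citet[Theorem 4]{yt2024} has no analogue for the zero-one or absolute task when $K\ge5$, whatever $\varphi$ is. By (a2), the guarantee does extend to the Logistic-AT loss, and these two losses are nearly minimax for all three tasks at once. The proof of (a2) uses the linearity of $\varphi(u)-\varphi(-u)$, a property exploited for other purposes by \citet{patrini2016} and \citet{tsuchiya2019}, and the standard device of randomized rounding.

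\subsection{Immediate-Threshold (IT) Loss with Ordered Bias Parameters}
\begin{theorem}
\label{thm:ITO}
In the setting IT-O, it holds that
\begin{itemize}
\item[\rm(b1)] $\rho_\zo(\varphi)\ge\frac{K-1}2$, $\rho_\ab(\varphi)\ge\frac{K+3}6$, and $\rho_\sq(\varphi)\ge1+\frac{(K-3)^2}{20}$ for every $\varphi\in\Phi$;
\item[\rm(b2)] $\rho_\zo(\varphi)\le\frac K2$, $\rho_\ab(\varphi)\le K-1$, and $\rho_\sq(\varphi)\le(K-1)^2$ for the hinge loss.
\end{itemize}
\end{theorem}
\noindent
\citet[Section 3.2.3 and Example 1]{yt2024} pointed out that overlapping biases can be harmful, and computed a phase transition for the hinge loss with $K=3$. The proof of (b1) forces \emph{all} $K-1$ biases to coincide for \emph{all} $\varphi\in\Phi$ simultaneously. The distributions used for (a1) and (b1) do not depend on $\varphi$, so selecting $\varphi$ with knowledge of the distribution does not help.

The factor of order $K$ for the absolute task is caused by learning the biases. If they are frozen at $b_k=2(k-1)$, the Hinge-IT loss at $a=2r-3$ equals $2|r-y|$ for $r\in[1,K]$. This is least absolute deviation, which is consistent for that task \citep{pedregosa2017}.

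\subsection{IT Loss with Non-Ordered Bias Parameters}
Removing the order constraint might seem to be a remedy for overlap. In the worst case it destroys every multiplicative guarantee.
\begin{theorem}
\label{thm:ITN}
Let $K\ge7$ and $\varphi\in\Phi$, and let $w$ be uniform on $\{2,3,5,6\}$. For all sufficiently small $\eps>0$, every IT-N minimizer for $U(w,\eps)$ satisfies $\bar a(x_3)\ge\bar a(x_5)$. Hence, for $\ell=\ell_\zo,\ell_\ab,\ell_\sq$, one has $\Err_\ell(\bar a)\ge(1-\eps)/4$ while $\Err^*_\ell\le\eps(K-1)^2$, and $\rho_\ell(\varphi)=\infty$.
\end{theorem}
\noindent
The rare class $4$ separates two groups of classes, and the loss cannot tell which group comes first. This resembles the blindness of score matching to isolated components \citep{wenliang2020}.

\section{Analyses for Homoscedastic Data with Many Classes}
\label{sec:homo}
The constructions above contain very rare classes. We now show that IT losses can fail even when all classes are almost equally frequent.

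\subsection{Limit of the Learned 1DT for Non-Ordered Bias Parameters}
Let $g$ be a positive, continuously differentiable probability density on $[0,1]$ with $g(s)=g(1-s)$. Define a symmetric prior $w^{g,K}$ by $w_j^{g,K}\propto g(s_j)$, where $s_j:=(j-\frac12)/K$.
\begin{theorem}
\label{thm:limit}
Let $\varphi\in\Phi$ be twice continuously differentiable with $\varphi''>0$ (e.g., logistic, exponential, or squared), put $\kappa:=\varphi''(0)/|\varphi'(0)|$, and fix $g$ and $\eps\in(0,1)$. The IT-N minimizer for $U(w^{g,K},\eps)$ is unique once it is translated so that $\sum_k\bar b_k=0$. For each $\delta\in(0,\frac12)$, it satisfies
\begin{equation}
\label{eq:limit}
\lim_{K\to\infty}\ \max_{j:\,\delta\le s_j\le1-\delta}\bigl|K\bar a(x_j)-\Psi(s_j)\bigr|=0,
\qquad
\Psi(s):=-\frac{1-\eps}{2\eps\kappa}\,\frac{d}{ds}\log\bigl\{1+(1-\eps)g(s)\bigr\}.
\end{equation}
\end{theorem}
\noindent
The position of a label enters the limit only through the height and slope of the prior at that label. The loss $\varphi$ enters only through a positive factor, so no choice among these losses alters the limiting order. We know of no earlier result of this kind for threshold methods.

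As an interpretation, an IT loss compares only adjacent labels, so it senses logarithmic derivatives of probabilities, as score matching does \citep{hyvarinen2005}. Meanwhile the noise pulls all 1DT values toward a common center, which prevents these local comparisons from accumulating into a global order.

\subsection{Overlap of Ordered Bias Parameters}
With the order constraint, the classes lying between two peaks of the prior merge. The condition for this is explicit at finite $K$.
\begin{theorem}
\label{thm:collapse}
Let $\varphi\in\Phi$ be differentiable and not affine on any neighborhood of $0$. Let $w$ be positive and symmetric, let $J=\{m,\ldots,K+1-m\}$ be non-empty with $m\ge2$, and put $\bar w:=\max_{j\in J}w_j$. If
\begin{equation}
\label{eq:cond}
\eps\,|J|\sum_{j=1}^K(w_j-\bar w)_+\ \ge\ 2K\bar w,
\end{equation}
then every IT-O minimizer for $U(w,\eps)$ satisfies $\bar b_{m-1}=\cdots=\bar b_{K+1-m}=\bar a(x_j)$ for all $j\in J$.
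\end{theorem}
\noindent
The theorem covers all five losses of \citet[Table 1]{yt2024} that are not piecewise linear. Thus the concentration of 1DT values, which those authors established for piecewise-linear losses, occurs for these losses too, even when every CPD has full support.

\begin{example}
Let $K=100$, $w_1=w_{100}=0.255$, $w_j=0.005$ otherwise, and $\eps=1/49$. Then \eqref{eq:cond} holds with $m=2$, so $98$ classes receive one 1DT value. The Bayes zero-one error is below $2.1\%$, and the approximation error exceeds $49\%$.
\end{example}

\subsection{Consequences for the Classification Performance}
\begin{corollary}
\label{cor:fail}
Let $\varphi$, $g$, and $\eps$ be as in Theorem~\ref{thm:limit}, and consider $U(w^{g,K},\eps)$, for which $\Err^*_\zo<\eps$. Then, it holds that
\begin{itemize}
\item[\rm(c1)] in the setting IT-N, $\liminf_{K\to\infty}\{\Err_\zo(\bar a)-\Err^*_\zo\}>0$ unless $\log\{1+(1-\eps)g\}$ is concave;
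\item[\rm(c2)] if $g(s)=1+\theta\{(s-\frac12)^2-\frac1{12}\}$ with any $\theta\in(0,1]$, then $\Err_\zo(\bar a)\to1$ as $K\to\infty$ in both IT-N and IT-O;
\item[\rm(c3)] the Logistic- and Squared-AT methods satisfy $\Err_\zo(\bar a)=\Err^*_\zo$ for every $K$.
\end{itemize}
\end{corollary}
\noindent
The failure in (c1) includes bell-shaped priors such as $g(s)=1-\theta\cos2\pi s$ with $0<\theta<1$. In (c2), the noise rate and the imbalance may both be arbitrarily small. By (c3), a single 1DT suffices for these data, so the fault lies with the IT loss. The conjectures of \citet[Section 3.2.4]{yt2024} are stated qualitatively. Theorem~\ref{thm:ITN} and (c2) show that they cannot hold as guarantees for homoscedastic unimodal data, however little mass lies away from the mode.

\section{Conclusion and Future Works}
\label{sec:conc}
On unimodal data, no new choice of $\varphi\in\Phi$ improves the order of the worst-case ratios attained by the Squared-AT and ordered Hinge-IT methods. These two methods have the same leading term $K/2$ for the zero-one task. For the absolute and squared tasks, every ordered IT method is worse than the Squared-AT method by factors of order at least $K$ and $K^2$. Smooth IT losses can also lose almost all accuracy under weak uniform noise and a nearly flat prior.

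We have not determined the leading constants for IT-O in the absolute and squared tasks, or the IT-N ratios for $K\le6$. Section~\ref{sec:homo} assumes a symmetric prior and noise spread over the whole scale. Extensions to other priors, to noise of short range, and to restricted or regularized classes of the 1DT are left for future work.

\appendix
\section{Proofs of Theorems}
\label{sec:proof}
\paragraph{Common Facts}
Multiplying $\varphi$ by a positive constant, we assume $\varphi'(0)=-1$. Let $\Lambda(u):=-\partial\varphi(u)$, where $\partial$ is the subdifferential. These sets are intervals, $\Lambda(0)=\{1\}$, and $\min\Lambda(u)\ge\max\Lambda(u')$ when $u<u'$. We have $\varphi(-u)\ge u$. Hence $S(u):=\varphi(u)+\varphi(-u)$ is even, convex, and at least $|u|$.
\begin{itemize}
\item[(d1)] For $p,q>0$, the function $p\varphi(u)+q\varphi(-u)$ is coercive. At any minimizer $u$ there are $\alpha\in\Lambda(u)$ and $\beta\in\Lambda(-u)$ with $p\alpha=q\beta$. This common value lies between $p$ and $q$, because one of $\alpha,\beta$ is at least $1$ and the other is at most $1$. If $u'$ is a minimizer for $(p',q')$ and $q/p>q'/p'$, then $u\le u'$. Indeed, $u>u'$ would give $q/p=\alpha/\beta\le\alpha'/\beta'=q'/p'$.
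\item[(d2)] Suppose that $X$ has finite support, some CPD has full support, and no CPD is the point mass at $1$ or at $K$. Then a minimizer exists in every setting. To see this, fix $b_1=0$. On a sublevel set of $R$, the point $x$ whose CPD has full support bounds every $|b_k-a(x)|$, and hence $\bb$. Each other 1DT value is then bounded on both sides.
\item[(d3)] If the data are unimodal and $M(x)$ is a mode, then $\E|Y-M(X)|\le\frac K2\Err^*_\zo$. Indeed, on either side of the mode the probabilities are non-increasing in the distance $1,\ldots,n$, where $n\le K-1$. The conditional mean distance on that side is thus at most $(n+1)/2$.
\item[(d4)] If $X$ has finite support, each term of $R$ with a positive coefficient is affine along the segment between any two minimizers, since these terms are convex and their sum is constant there.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:AT}]
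\textbf{Proof of (a1).}
Take $\eps>2/K$ so close to $2/K$ that $\eps\frac{K-2}{K-1}<1-\eps$, which is possible as $K\ge4$. Let $X=x_1$ with a small probability $\gamma$, and $X=x_2$ otherwise. At $x_2$, let $Y=2$. At $x_1$, let the CPD be $(1-\eps,\frac\eps{K-1},\ldots,\frac\eps{K-1})$. These data are unimodal, and (d2) applies. The marginal probabilities $\bar F_k:=\Pr(Y\le k)$ increase strictly in $k$, and $0<1-\bar F_k<\bar F_1\le\gamma$ for $2\le k\le K-1$.

Apply (d1) to $(p,q)=(\bar F_k,1-\bar F_k)$ to get a minimizer $b_k^0$ and positive numbers $\alpha_k,\beta_k$. The monotonicity in (d1) shows that $\bb^0$ is ordered and that $-b_k^0\le b_1^0$ for $k\ge2$.

We may assume $\beta_k\ge\alpha_1$ for $k\ge2$. This is automatic if $-b_k^0<b_1^0$. If $-b_k^0=b_1^0$ and $\beta_k<\alpha_1$, replace $(\alpha_k,\beta_k)$ by $(\alpha_1(1-\bar F_k)/\bar F_k,\ \alpha_1)$. The new first entry lies in $[\alpha_k,\beta_1]\subseteq\Lambda(b_k^0)$, so the new pair is admissible. With $\omega_k:=\alpha_k+\beta_k$, we obtain
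\[
\omega_k\ge\alpha_1=(1-\bar F_1)\omega_1\ge(1-\gamma)\omega_1\qquad(k\ge2).
\]

Apply the subgradient inequality at $(0,\bb^0)$ to each term of \eqref{eq:AT}. The coefficients of $b_k-b_k^0$ cancel, and $F_k(x)\alpha_k-(1-F_k(x))\beta_k=(F_k(x)-\bar F_k)\omega_k$. Therefore
\[
R(a,\bb)\ge R(0,\bb^0)+\gamma(1-\gamma)\{a(x_1)-a(x_2)\}\,\Gamma,
\]
where
\[
\Gamma=(1-\eps)\omega_1-\eps\sum_{k=2}^{K-1}\frac{K-k}{K-1}\omega_k\le\omega_1\Bigl\{1-\eps-(1-\gamma)\eps\frac{K-2}2\Bigr\}.
\]
Since $\eps>2/K$, we have $\Gamma<0$ for small $\gamma$. Every minimizer then has $\bar a(x_1)\ge\bar a(x_2)$, and hence $f_\bt(x_1)\ge f_\bt(x_2)$.

For small $\gamma$ an optimal labeling has $f_\bt(x_2)=2$. Among the labels at least $2$, the label $2$ is best at $x_1$ for both tasks, as $F_2(x_1)>\frac12$. Thus
\[
\Err_\zo(\bar a)\ge\gamma\Bigl(1-\frac\eps{K-1}\Bigr),\qquad
\Err_\ab(\bar a)\ge\gamma\Bigl(1-\eps+\eps\frac{K-2}2\Bigr),
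\]
whereas $\Err^*_\zo\le\gamma\eps$ and $\Err^*_\ab\le\gamma\eps K/2$. Letting $\eps\downarrow2/K$ proves (a1).

\textbf{Proof of (a2).}
Both normalized losses satisfy $\varphi(u)-\varphi(-u)=-2u$. With $\mu(x):=\E[Y\mid X=x]$, the conditional risk at $x$ is therefore $\sum_k\varphi(b_k-a)-2a(\mu(x)-1)$ plus a term free of $a$. Almost surely, a minimizer satisfies
\begin{equation}
\label{eq:mean}
-\sum_{k=1}^{K-1}\varphi'(\bar b_k-\bar a(X))=2(\mu(X)-1).
\end{equation}
The left side is a continuous, strictly increasing function of $\bar a(X)$ whose range contains $(0,2(K-1))$. So, for each $v\in(0,1)$, the classifier $f^v:=1+\sum_k\I(\mu\ge k+v)$ is a threshold labeling of $\bar a$.

The classifier $f^{1/2}$ is Bayes optimal for $\ell_\sq$. For any integer $M$, one has $\int_0^1|f^v(x)-M|\,dv=|\mu(x)-M|\le\E[|Y-M|\mid X=x]$. Taking $M$ to be a conditional median and using the triangle inequality gives $\Err_\ab(\bar a)\le2\Err^*_\ab$. Taking $M$ to be a mode, and using (d3) and $\I(f^v\ne Y)\le\I(Y\ne M)+|f^v-M|$, gives $\Err_\zo(\bar a)\le(1+\frac K2)\Err^*_\zo$.
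\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ITO}]
\textbf{A criterion for total overlap.}
Assume the conditions of (d2), and fix $b_1=0$. For $\bb=\bm0$, the conditional risk at $x$ is
\begin{equation}
\label{eq:flat}
(1-p_K(x))\varphi(-a)+(1-p_1(x))\varphi(a).
\end{equation}
Let $a^0(x)$ minimize it. By (d1) there are $\alpha(x)\in\Lambda(-a^0(x))$ and $\beta(x)\in\Lambda(a^0(x))$ such that $T:=(1-p_K)\alpha=(1-p_1)\beta$ lies between $1-p_K$ and $1-p_1$. In the subgradient inequality for \eqref{eq:IT} at $(a^0,\bm0)$, the coefficients of $a-a^0$ cancel. Summation by parts then gives
\[
R(a,\bb)-R(a^0,\bm0)\ge\sum_{k=1}^{K-1}b_k\,\E[\beta p_{k+1}-\alpha p_k]=\sum_{j=2}^{K-1}(b_j-b_{j-1})\,\E[T(X)G_j(X)],
\]
where
\[
G_j(x):=\Pr(Y>j\mid Y>1,X=x)-\Pr(Y\ge j\mid Y<K,X=x).
\]
Hence, if $\E[TG_j]>0$ for $j=2,\ldots,K-1$, every IT-O minimizer has $\bar\bb=\bm0$.

\textbf{Proof of (b1).}
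Let $D$ be a random variable on $[K-1]$ with probabilities $q_1\ge\cdots\ge q_{K-1}>0$, and put $Q_j:=\Pr(D\ge j)$. Take $0<\eps<\min\{q_{K-1}/2,K^{-2}\}$ and a small $\eta>0$. Define unimodal data with the following unnormalized weights. The normalization does not affect ratios.
\begin{itemize}
\item The points $x_1$ and $x_K$ have weight $1$. With probability $1-\eps$ their labels are $1$ and $K$, respectively. Otherwise their labels are $1+D$ and $K-D$.
\item For $2\le i\le K-1$, the point $x_i$ has weight $w_i:=\eps(Q_i+Q_{K+1-i}-3\eps)>0$. Its CPD puts mass $\eta i$ on each label below $i$, and the remainder on $i$.
\end{itemize}
At $x_1$ we have $T\ge\eps$ and $G_j\ge Q_j-\Pr(Y\ge j\mid X=x_1)\ge Q_j-\eps>0$. Taking complements in the definition of $G_j$, we get likewise $T\ge\eps$ and $G_j\ge Q_{K+1-j}-\eps>0$ at $x_K$. At the other points, $T(x_i)\to1$ and $G_j(x_i)\to-\I(i=j)$ as $\eta\to0$, uniformly in $\varphi$. The weighted sum of $TG_j$ is thus at least $\eps^2-o(1)$, and $\bar\bb=\bm0$ for small $\eta$.

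By \eqref{eq:flat}, $\bar a(x_i)$ minimizes $(1-\eta i)\varphi(a)+\varphi(-a)$ for $2\le i\le K-1$. So (d1) gives $\bar a(x_2)\ge\cdots\ge\bar a(x_{K-1})$, and $f_\bt(x_i)$ is non-increasing in $i$. The intervals with endpoints $i$ and $f_\bt(x_i)$ therefore intersect pairwise, and they share an integer $M$. It follows that $\ell(f_\bt(x_i),i)\ge\ell(M,i)$ for all these $i$.

Put $L:=\E[\ell(1,1+D)]$. Since $\eps<K^{-2}$, the least conditional task risk at each of $x_1,x_K$ is $\eps L$. In unnormalized terms,
\[
\Err^*_\ell\le2\eps L+O(\eta),\qquad \Err_\ell(\bar a)\ge2\eps L+\min_M\sum_{i=2}^{K-1}w_i\ell(M,i)-O(\eta).
\]
Letting $\eta\to0$ and then $\eps\to0$ yields
\begin{equation}
\label{eq:general}
\rho_\ell(\varphi)\ge1+\frac1{2L}\min_M\sum_{i=2}^{K-1}(Q_i+Q_{K+1-i})\,\ell(M,i).
\end{equation}
For $\ell_\zo$, take $D$ uniform. Then $Q_i+Q_{K+1-i}=1$ and $L=1$, which gives $1+\frac{K-3}2$. For the other tasks, let $q\to(\frac12,\frac12,0,\ldots,0)$. The sum in \eqref{eq:general} tends to $\frac12\{\ell(M,2)+\ell(M,K-1)\}$. For $\ell_\ab$ this is at least $\frac{K-3}2$, and $2L\to3$. For $\ell_\sq$ it is at least $\frac{(K-3)^2}4$, and $2L\to5$. This proves (b1).

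\textbf{Proof of (b2).}
Let $M(x)$ be a conditional median. The choice $b_k=2(k-1)$, $a(x)=2M(x)-3$ has Hinge-IT loss $2|Y-M(X)|$. Hence $R(\bar a,\bar\bb)\le2\Err^*_\ab$.

Use the thresholds $t_k=\bar b_k+V$, with $V$ uniform on $[-1,1]$. They are ordered, so $f_\bt(x)\ne y$ implies that $y>1$ and $V>\bar a(x)-\bar b_{y-1}$, or that $y<K$ and $-V\ge\bar b_y-\bar a(x)$. Since $\Pr(\pm V\ge u)\le\frac12(1-u)_+$, some value of $V$ gives
\[
\Pr(f_\bt(X)\ne Y)\le\tfrac12R(\bar a,\bar\bb)\le\Err^*_\ab .
\]
The zero-one bound follows from (d3). The other two follow from $\ell_\ab\le(K-1)\ell_\zo$, $\ell_\sq\le(K-1)^2\ell_\zo$, and $\Err^*_\ab\le\Err^*_\sq$.
\end{proof}

\paragraph{IT Risk for Uniform-Noise Data}
Write $a_j:=a(x_j)$. For $U(w,\eps)$, minimizers exist by (d2), and \eqref{eq:IT} becomes
\begin{equation}
\label{eq:U}
R=(1-\eps)\sum_{j=1}^Kw_j\{\varphi(a_j-b_{j-1})+\varphi(b_j-a_j)\}+\frac\eps K\sum_{j=1}^K\sum_{k=1}^{K-1}w_jS(b_k-a_j),
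\end{equation}
where the terms containing $b_0$ or $b_K$ are omitted. We call the arguments of $\varphi$ in the first sum \emph{links}. From now on we drop the bars on minimizers.

\begin{proof}[Proof of Theorem~\ref{thm:ITN}]
Choose $u_0>0$ such that $\varphi(2u_0)<\varphi(u_0)$ and $\varphi$ is not affine on $[0,3u_0]$. To do so, let $v:=\sup\{u\ge0\mid\varphi(u)=\varphi(0)-u\}$, which is finite because $\varphi\ge0$. Take $u_0=v/2$ if $v>0$, and any sufficiently small $u_0$ if $v=0$. By convexity, $\varphi(u)\ge\varphi(u_0)>\inf\varphi$ for $u\le u_0$.

Choose $u_1$ with $8\varphi(u_1)<\varphi(u_0)+7\inf\varphi$. The risk \eqref{eq:U} contains eight links with positive weight. Setting them all to $u_1$ gives $R=\frac{1-\eps}4\cdot8\varphi(u_1)+O(\eps)$. If any of them is at most $u_0$, then $R\ge\frac{1-\eps}4\{\varphi(u_0)+7\inf\varphi\}$. So, for small $\eps$, all eight links of every minimizer exceed $u_0$.

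The risk is invariant under the exchange
\[
(b_1,a_2,b_2,a_3,b_3)\longleftrightarrow(b_4,a_5,b_5,a_6,b_6).
\]
Suppose that a minimizer has $a_3<a_5$. Then
\[
b_5-a_2=(b_5-a_5)+(a_5-a_3)+(a_3-b_2)+(b_2-a_2)>3u_0,\qquad b_2-a_5<0 .
\]
The exchange produces another minimizer, and it moves the argument of the term $\varphi(b_5-a_2)$ to $b_2-a_5$. By (d4), $\varphi$ is affine on $[0,3u_0]$, a contradiction.

Thus $a_3\ge a_5$, and every threshold labeling has $f_\bt(x_3)\ne3$ or $f_\bt(x_5)\ne5$. Its task risk is at least $(1-\eps)/4$. The classifier $x_j\mapsto j$ has task risk at most $\eps(K-1)^2$.
\end{proof}

\paragraph{Stationary Conditions for a Symmetric Prior}
Let $w$ be positive and symmetric, let $\varphi$ be differentiable, and put $\lambda:=-\varphi'$. Arrange the variables as $z_{2j-1}:=a_j$ and $z_{2k}:=b_k$, so that the links are $z_{i+1}-z_i$ for $1\le i\le2K-2$. The reflection $z_i\mapsto-z_{2K-i}$ preserves \eqref{eq:U} and the order constraint. The average of a minimizer and its reflection is therefore an \emph{antisymmetric} minimizer, that is, one with $z_i=-z_{2K-i}$.

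Fix an antisymmetric minimizer. If the $i$-th link belongs to class $j$, meaning $i\in\{2j-2,2j-1\}$, put
\[
v_i:=(1-\eps)Kw_j,\qquad \tau_i:=v_i\,\lambda(z_{i+1}-z_i).
\]
Set $v_i=\tau_i=0$ for $i=0$ and $i=2K-1$. Note that $\tau_i\le v_i$ for a non-negative link, and $\tau_i\ge v_i$ for a non-positive link. Also define
\[
H_{2j-1}(u):=\eps w_j\sum_{k=1}^{K-1}S'(u-b_k),\qquad H_{2k}(u):=\eps\sum_{j=1}^Kw_jS'(u-a_j).
\]
Each $H_i$ is non-decreasing, and it is odd by antisymmetry. Differentiating \eqref{eq:U} gives
\begin{equation}
\label{eq:grad}
K\,\partial R/\partial z_i=H_i(z_i)-\tau_{i-1}+\tau_i\qquad(1\le i\le2K-1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
As $S$ is strictly convex, (d4) shows that all differences $b_k-a_j$ are the same for all minimizers. So the minimizer with $\sum_kb_k=0$ is unique and antisymmetric, and \eqref{eq:grad} gives
\begin{equation}
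\label{eq:balance}
\tau_{i-1}-\tau_i=H_i(z_i).
\end{equation}
Below, $c$ and $C$ denote positive constants that depend only on $\varphi,g,\eps$ and may change between occurrences. We have $c\le Kw_j\le C$ and $|v_i-v_{i-1}|\le C/K$ for $2\le i\le2K-2$. In particular, $(v_i)_{i=0}^{2K-1}$ has total variation at most $C$. Under our normalization, $\kappa=\varphi''(0)$.

\textbf{Step 1: a lower bound on $H_i$.}
Comparison with $z=0$ gives $R\le2\varphi(0)$, so $\frac1K\sum_{j,k}w_j|b_k-a_j|\le C$. Since $\sum_kb_k=\sum_jw_ja_j=0$, Jensen's inequality yields $\sum_jw_j|a_j|\le C$ and $\frac1K\sum_k|b_k|\le C$. By Markov's inequality, at least half of the $b_k$, and $a_j$ of total weight at least $\frac12$, lie in $[-C,C]$. As $S''$ is positive and continuous, $H_i'\ge c$ on $[-1,1]$. Hence $H_i(u)\ge c\min\{u,1\}$ for $u\ge0$.

\textbf{Step 2: the variables are bounded, and few are far from zero.}
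Fix $t\in(0,1]$, and let $N(t)$ be the number of indices with $z_i>t$. Let $\{l,\ldots,r\}$ be a maximal run of such indices. Either $r=2K-1$ or the $r$-th link is negative, so $\tau_r\ge v_r\ge0$. Summing \eqref{eq:balance} gives
\begin{equation}
\label{eq:run}
\tau_{i-1}\ge v_r+ct\,(r-i+1)\qquad(l\le i\le r).
\end{equation}
In particular $\tau_{l-1}>0$, so $l>1$. The $(l-1)$-th link is then positive, and $\tau_{l-1}\le v_{l-1}$. Therefore $ct(r-l+1)\le v_{l-1}-v_r$. The intervals $[l-1,r]$ of different runs are disjoint, so the bound on the total variation gives $N(t)\le C/t$.

Now take $t=1$. By \eqref{eq:run}, $\lambda(z_i-z_{i-1})\ge c$ whenever $z_i>1$. Convexity and $\varphi\ge0$ give $u\lambda(u)\le\varphi(0)$, so $z_i-z_{i-1}\le C$ for these $i$. Consequently $\max_iz_i\le1+CN(1)\le C$. By antisymmetry,
\begin{equation}
\label{eq:apriori}
\max_i|z_i|\le C,\qquad \#\{i\mid|z_i|>t\}\le C/t\quad(0<t\le1).
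\end{equation}

\textbf{Step 3: the variables are $O(1/K)$ away from the ends.}
By the mean value theorem, write $\tau_i=v_i-d_i(z_{i+1}-z_i)$ and $H_i(z_i)=e_iz_i$. Here $d_i/v_i$ is a value of $\varphi''$ at a point between $0$ and $z_{i+1}-z_i$, and $e_i$ is a value of $H_i'$ at a point between $0$ and $z_i$. By \eqref{eq:apriori}, $c\le d_i,e_i\le C$. For $2\le i\le2K-2$, equation \eqref{eq:balance} reads
\begin{equation}
\label{eq:linear}
(d_{i-1}+d_i+e_i)z_i=d_{i-1}z_{i-1}+d_iz_{i+1}+v_{i-1}-v_i .
\end{equation}
Thus $|z_i|\le\vartheta\max\{|z_{i-1}|,|z_{i+1}|\}+C/K$, with $\vartheta<1$ independent of $i$ and $K$. Iteration gives
\begin{equation}
\label{eq:decay}
|z_i|\le C\vartheta^{\min\{i-1,\,2K-1-i\}}+C/K .
\end{equation}

\textbf{Step 4: identification of the limit.}
Take any sequence $K\to\infty$ and indices $j=j(K)$ with $s_j\to s\in(0,1)$. By \eqref{eq:decay} and a diagonal argument, there is a subsequence along which $Kz_{2j-1+n}\to\zeta_n$ for every $n\in\mathbb Z$, and $\sup_n|\zeta_n|\le C$.

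Fix $n$ and put $i=2j-1+n$. Since $z_i,z_{i+1}\to0$, we have $d_i\to d:=(1-\eps)\kappa g(s)$. By \eqref{eq:apriori}, the averages of $S''$ that occur in $e_i$ tend to $S''(0)=2\kappa$. So $e_i\to2\eps\kappa g(s)$ for even $n$, and $e_i\to2\eps\kappa$ for odd $n$. Finally, $K(v_{i-1}-v_i)$ is $0$ for even $n$ and tends to $-(1-\eps)g'(s)$ for odd $n$. Multiplying \eqref{eq:linear} by $K$ and taking limits gives
\begin{align*}
(2d+2\eps\kappa g(s))\zeta_n&=d(\zeta_{n-1}+\zeta_{n+1})&&(n\text{ even}),\\
(2d+2\eps\kappa)\zeta_n&=d(\zeta_{n-1}+\zeta_{n+1})-(1-\eps)g'(s)&&(n\text{ odd}).
\end{align*}
This is the fixed-point equation of a contraction in the supremum norm, so it has exactly one bounded solution. The system is invariant under $n\mapsto n+2$, so that solution has period $2$. The first equation then gives $\zeta_0=(1-\eps)\zeta_1$, and the second gives
\[
2\eps\kappa\{1+(1-\eps)g(s)\}\zeta_1=-(1-\eps)g'(s).
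\]
Hence $\zeta_0=\Psi(s)$. The sequence was arbitrary, $\Psi$ is continuous, and $[\delta,1-\delta]$ is compact, so \eqref{eq:limit} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
\textbf{Antisymmetric minimizers.}
Let $\nu_j\ge0$ be Karush--Kuhn--Tucker multipliers of the linear constraints $b_j\ge b_{j-1}$ for the objective $KR$, and put $\nu_1=\nu_K=0$. For $i\in\{2j-2,2j-1\}$, define $\sigma_i:=\tau_i+\nu_j$. By \eqref{eq:grad},
\begin{equation}
\label{eq:kkt}
\sigma_{i-1}-\sigma_i=H_i(z_i),\qquad \sigma_{2K-1}=0 .
\end{equation}
Suppose, for contradiction, that $b_{K+1-m}=-b_{m-1}>0$. Let $h$ be the least index with $b_h>0$. Then $h\in J$ and $b_{h-1}<b_h$, so $\nu_h=0$.

We first show that
\begin{equation}
\label{eq:cut}
\sigma_{2h-1}=\tau_{2h-1}\le(1-\eps)K\bar w .
\end{equation}
This is immediate if $a_h\le b_h$. Otherwise $a_h>0\ge b_{h-1}$, so $H_{2h-1}(a_h)\ge0$ and $\tau_{2h-1}\le\tau_{2h-2}\le v_{2h-2}$, which again gives \eqref{eq:cut}.

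Next, $H_i(z_i)\ge0$ for every $i\ge2h$. This is clear if $z_i\ge0$. In the remaining case $z_i=a_j<0$ with $j>h$. The link before $a_j$ is then negative, and the link after it, if present, is positive. So $H_i(z_i)=\tau_{2j-2}-\tau_{2j-1}\ge0$. Together with \eqref{eq:kkt} and \eqref{eq:cut}, this gives $\tau_i\le\sigma_i\le(1-\eps)K\bar w$ for all $i\ge2h-1$.

Consider $j>K+1-m$ with $w_j>\bar w$, and put $u:=a_j-b_{j-1}$. The bound on $\tau_{2j-2}$ says that $\lambda(u)\le\bar w/w_j<1$. Hence $u>0$, $a_j>0$, and $S'(u)=\lambda(-u)-\lambda(u)\ge1-\bar w/w_j$. In the sum defining $H_{2j-1}(a_j)$, each of the $|J|+1$ indices $m-1\le k\le K+1-m$ contributes at least $S'(u)$, because $b_k\le b_{j-1}$. The other indices form pairs $\{k,K-k\}$, each contributing $S'(a_j-b_k)+S'(a_j+b_k)\ge0$. Therefore $H_{2j-1}(a_j)\ge\eps|J|(w_j-\bar w)$. Using the symmetry of $w$ and \eqref{eq:cond}, we get
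\[
\sigma_{2h-1}=\sum_{i\ge2h}H_i(z_i)\ge\frac{\eps|J|}2\sum_{j=1}^K(w_j-\bar w)_+\ge K\bar w,
\]
which contradicts \eqref{eq:cut}. Thus $b_{m-1}=\cdots=b_{K+1-m}=0$.

\textbf{Arbitrary minimizers.}
Averaging a minimizer with its reflection preserves $b_{K+1-m}-b_{m-1}$, so this difference vanishes for every minimizer. Translate the minimizer so that these biases are $0$, and let $j\in J$.

With the averaged biases, the conditional risk at $x_j$ is $(1-\eps)S(a)$ plus an even convex function of $a$. The only minimizer of $S$ is $0$, since otherwise $S$ would be constant near $0$ and $\varphi$ would be affine there. So the averaged minimizer has 1DT value $0$ at $x_j$, and the reflected one has value $-a_j$. By (d4) applied to the term $\varphi(a_j-b_{j-1})$, the function $\varphi$ is affine between $-a_j$ and $a_j$. This forces $a_j=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
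For a threshold labeling $f$, let $A:=\{j\mid f(x_j)=j\}$. The values $a_j$ increase strictly along $A$, and
\begin{equation}
\label{eq:acc}
\Pr(f(X)=Y)=(1-\eps)\sum_{j\in A}w_j+\eps/K .
\end{equation}

\textbf{Proof of (c1).}
If $\log\{1+(1-\eps)g\}$ is not concave, there are non-degenerate closed intervals $I,I'\subset(0,1)$, with $I$ to the left of $I'$, such that $\min_I\Psi>\max_{I'}\Psi$. By Theorem~\ref{thm:limit}, for large $K$ the set $\{s_j\mid j\in A\}$ misses $I$ or $I'$. Both intervals have prior mass bounded away from zero, so \eqref{eq:acc} gives the claim.

\textbf{Proof of (c2).}
Fix a small $\delta>0$. For this $g$, we have $g''\{1+(1-\eps)g\}\ge2\theta>\theta^2\ge(1-\eps)(g')^2$, so $\Psi$ is strictly decreasing. In the setting IT-N, Theorem~\ref{thm:limit} shows for large $K$ that $a_{j'}<a_j$ whenever $s_j,s_{j'}\in[\delta,1-\delta]$ and $s_{j'}-s_j\ge\delta$. Hence $\{s_j\mid j\in A\}$ is covered by three intervals of length $\delta$.

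In the setting IT-O, take $J=\{j\mid\delta\le s_j\le1-\delta\}$. As $K\to\infty$, we have $|J|\to\infty$, $K\bar w\to g(\delta)$, and $\sum_j(w_j-\bar w)_+\to\int_0^1(g(s)-g(\delta))_+\,ds>0$. So \eqref{eq:cond} holds for large $K$, and $|A\cap J|\le1$ by Theorem~\ref{thm:collapse}.

In both settings, $\sum_{j\in A}w_j\le3\delta\max g+o(1)$ uniformly in $f$. Since $\delta$ is arbitrary, \eqref{eq:acc} proves (c2).

\textbf{Proof of (c3).}
The conditional mean $\mu(x_j)=(1-\eps)j+\eps(K+1)/2$ increases strictly in $j$. By \eqref{eq:mean}, so does $a_j$. Some threshold labeling therefore has $A=[K]$.
\end{proof}
\end{document}
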